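\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Od}{\mathcal{O}^d}
\newcommand{\W}{\mathcal{W}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the error rate for unseeded low-rank graph matching by Laplace transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching two low-rank networks without seeds reduces to registering two sets of $n$ points in $\R^d$ whose distributions differ by an unknown orthogonal map. \citet{za} estimates the map by comparing Laplace transforms, solves one assignment problem, and states the error rate $n^{-1/\max(d,2)}$ under a slope condition on the loss.

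We give a short proof that needs no slope condition, union bound, exponential inequality or cited rate for empirical measures. It gives the stated rate in every dimension when the point sets are shuffled and rotated copies of each other, and for all $d\ge4$ under arbitrary dependence between them. For independent samples and $d\le3$ the stated rate is false, and we prove the sharp replacement $n^{-1/4}$. In dimension four, the argument removes the logarithm from the usual bound on the empirical quadratic Wasserstein distance.
\end{abstract}

\section{Introduction}

Graph matching asks for a relabelling of the nodes of one network that makes it resemble another. It arises throughout pattern recognition and network analysis \citep{conte}. In the unseeded version, no pair of corresponding nodes is given.

If the edge probability matrices have rank $d$, each node has a position in $\R^d$, determined up to an orthogonal map common to its network. One must then find both an orthogonal matrix and a permutation. \citet{za} separates the two tasks by first aligning the distributions of the positions. The main result of that paper, its Theorem~3, bounds the resulting matching error. The argument laid out there has three ingredients: a uniform tail bound for the loss over both the data and the sampled frequencies, an assumed linear growth of the loss near its zeros, and known rates for empirical measures in Wasserstein distance.

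In this paper we replace the first ingredient by a term-by-term variance bound on a power series. One compactness argument then proves the growth condition and also disposes of the sampled frequencies. If the Wasserstein rates are taken as known, as they are by Zhang, these two steps and a triangle inequality are the whole proof for $d\ge5$. We nevertheless prove the Wasserstein bound too, in about a page, because it determines the exponent and because the usual version loses a logarithm at $d=4$. The statement itself needs a correction for independent samples with $d\le3$, which we supply.

\section{Problem formulation}

Fix $d$, and let $\mu$ be a probability distribution on row vectors $x\in\R^d$ with $|x|\le b$. Let $\Od$ be the orthogonal group, and write $\mu O$ for the law of $xO$. We observe $X,Y\in\R^{n\times d}$. The rows of $X$ are i.i.d.\ from $\mu$, and those of $Y$ are, up to their order, i.i.d.\ from $\mu O^*$ for an unknown $O^*\in\Od$. We seek a permutation matrix $P$ and an $O\in\Od$ for which $\|PXO-Y\|_F$ is small. As in Zhang's theory, the networks are positive semidefinite, with edge probability matrices $W^{(1)}=XX^T$ and $W^{(2)}=YY^T$.

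Two sampling models appear in \citet{za}. In the \emph{paired} model, $Y=P^*XO^*$ for a permutation matrix $P^*$. In the \emph{general} model, the dependence between $X$ and $Y$ is unrestricted, so they may be independent. We treat both.

For the estimator $\wh P$ of Section~\ref{sec:method}, Zhang's Theorem~3 asserts that
\begin{equation}\label{eq:claim}
\min_{O\in\Od}\frac{\|\wh PXO-Y\|_F}{\sqrt n}=O_p\bigl(n^{-1/\max(d,2)}\bigr).
\end{equation}
Its hypothesis is the \emph{Sharp Slope Condition}: the population loss has finitely many zeros, and near each zero it lies between two positive multiples of the distance to that zero.

For boundedly supported measures of equal finite mass, $\W^2(\alpha,\beta)$ denotes the least integral of $|x-y|^2$ against a coupling of $\alpha$ and $\beta$. The Wasserstein distance $\W$ obeys the triangle inequality. Adding or scaling couplings gives
\begin{equation}\label{eq:sub}
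\W^2(\alpha+\alpha',\beta+\beta')\le \W^2(\alpha,\beta)+\W^2(\alpha',\beta'),
\qquad \W^2(2\alpha,2\beta)=2\W^2(\alpha,\beta).
\end{equation}
Let $\mu_X,\mu_Y$ be the empirical distributions of the rows. Doubly stochastic matrices are convex combinations of permutation matrices (Birkhoff's theorem), so
\begin{equation}\label{eq:birk}
\min_P\|PXO-Y\|_F=\sqrt n\,\W(\mu_XO,\mu_Y).
\end{equation}

\section{Related work}

The arXiv version of \citet{za} refers to an appendix that it does not include, so our comparison is with the argument outlined in its Section~5. We know of no later proof of \eqref{eq:claim}. \citet{zb} treats Lipschitz graphons with a different estimator and a logarithmic rate, and \citet{even} study a planted noisy model of point registration. \citet{bcs} bound orientation errors by moment errors through a separation constant, which plays the role of the slope. \citet{syrota} relate identifiability of an alignment to the symmetries of the distribution and prove consistency without a rate. Extracting an infinitesimal symmetry from a limiting direction, as we do for Theorem~\ref{thm:slope}, is a classical device in Lie theory that they also use.

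Bounds on $\ep\W^2(\mu_X,\mu)$ for arbitrary $\mu$ are usually proved with nested dyadic partitions \citep{dss,fg}. For $d=4$ they give $n^{-1/2}\log n$, which is still the form used by \citet{kw}. We are not aware of an earlier general bound without the logarithm. A second approach bounds transport cost by the energy of a flux \citep{bb,peyre,ast}. It yields a short proof when $\mu$ has a density bounded above and below \citep{divol}. We follow this approach, and our addition is a way to dispense with the density. The flux we use is the kernel of Sobolev's integral representation. The truncation by a maximal function is the device of \citet{hedberg}, and the integrability of the square root of that function is Kolmogorov's inequality.

Finally, the dimension count used for the paired model is the argument of \citet{sontag}; see also the finite witness theorem of \citet{amir}.

\section{The method}\label{sec:method}

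The loss and the two-stage procedure are those of \citet{za}. For a column vector $z\in\mathbb C^d$, put
\[
L(z)=\int e^{-xz}\td\mu(x),\qquad L_X(z)=\int e^{-xz}\td\mu_X(x),
\]
and define $L_Y$ likewise. These are entire functions that determine their measures, and $\mu O$ has transform $L(Oz)$.

Fix $\gamma,R>0$. Let $\pi$ be the distribution on $S=\{\gamma\one+it:t\in[-R,R]^d\}$ with density proportional to $\prod_k(\gamma^2+t_k^2)^{-1/2}$. By the identity theorem, applied one variable at a time, an entire function that vanishes $\pi$-almost everywhere is zero. Draw $s_1,s_2,\ldots$ i.i.d.\ from $\pi$, independently of the data. Up to a constant factor, the loss is
\[
\wh\Delta(O)=\frac1m\sum_{j=1}^m|L_X(Os_j)-L_Y(s_j)|.
\]
The number of frequencies $m=m_n$ tends to infinity, as slowly as one likes.

Zhang's Theorem~2 asserts that a polynomial-time approximate minimization exists, without specifying it. We let $\wh O$ minimize $\wh\Delta$ over the union of two finite lists.
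\begin{enumerate}
\item An $n^{-1/2}$-net of $\Od$ in Frobenius norm. To get one of size $O(n^{d^2/2})$, take a grid of spacing at most $1/(d\sqrt n)$ in $[-1,1]^{d\times d}$ and replace each point by a nearest orthogonal matrix.
\item Fix rows of $X$ that form a basis of its row space. For each tuple of rows of $Y$ with the same Gram matrix, list one orthogonal matrix that maps the basis to the tuple. This gives at most $n^d$ matrices, and is needed only for the paired model.
\end{enumerate}
One run of the Hungarian algorithm then gives $\wh P\in\arg\min_P\|PX\wh O-Y\|_F$. For fixed $d$, the number of exact real operations is polynomial in $n$ and $m$. All error bounds below also hold, with the same proofs, if $\wh O$ minimizes $\wh\Delta$ over the whole group.

\section{Theory}

We state three ingredients and then the main theorem. Complete proofs are given in the Appendix. The first ingredient controls all rotations and frequencies at once, since the loss involves them only through the bounded vectors $Os$.

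\begin{theorem}[Uniform concentration of the transform]\label{thm:conc}
For every $\rho>0$,
\[
\ep\sup_{|z|\le\rho}|L_X(z)-L(z)|\le e^{db\rho}n^{-1/2}.
\]
\end{theorem}

The distributions identify $O^*$ only up to the compact group $H=\{U\in\Od:\mu U=\mu\}$. We therefore measure errors by
\[
\delta(O,Q)=\min_{U\in H}\|UO-Q\|_F .
\]

\begin{theorem}[The slope is automatic]\label{thm:slope}
Let $\pi_m$ be probability measures on $S$ that converge weakly to $\pi$. There is $c>0$ such that, for all large $m$ and all $O,Q\in\Od$,
\[
D_m(O,Q):=\int|L(Os)-L(Qs)|\td\pi_m(s)\ \ge\ c\,\delta(O,Q).
\]
\end{theorem}

We apply this directly to the empirical distribution of the frequencies, so no rate of convergence in $m$ is needed. The third ingredient is the cost of matching a sample to its own distribution.

\begin{proposition}\label{prop:w}
There is $C_d$, depending only on $d$, such that $\ep\W^2(\mu_X,\mu)\le C_d\,b^2\,n^{-2/\max(d,4)}$.
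\end{proposition}

\begin{theorem}[Matching error]\label{thm:main}
Let $\mu$ be any boundedly supported distribution on $\R^d$.
\begin{enumerate}
\item[(a)] In the general model, $\delta(\wh O,O^*)=O_p(n^{-1/2})$ and
\[
\frac{\|\wh PX\wh O-Y\|_F}{\sqrt n}=O_p\bigl(n^{-1/\max(d,4)}\bigr).
\]
\item[(b)] In the paired model, $\wh PX\wh O=Y$ almost surely once $m>d(d-1)/2$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:claim} holds for all $d$ in the paired model and for all $d\ge4$ in the general model. Section~\ref{sec:ex} shows that it fails in each remaining dimension, and that the exponent in (a) is then the best possible.

For networks, the positions are estimated from adjacency matrices. The next statement takes as its hypothesis the accuracy of spectral embedding used in Section~5 of \citet{za}. It includes the case of exactly known positions.

\begin{corollary}\label{cor}
Run the method on $\wh X=(X+E_1)Q_1$ and $\wh Y=(Y+E_2)Q_2$, where $Q_1,Q_2\in\Od$ may be random and $\eta:=\|E_1\|_F+\|E_2\|_F=O_p(1)$. Then
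\[
\frac1n\|\wh PW^{(1)}\wh P^T-W^{(2)}\|_F=O_p\bigl(n^{-1/\max(d,4)}\bigr).
\]
In the paired model with $H=\{I\}$, the bound improves to $O_p(n^{-1/2})$.
\end{corollary}

\section{Examples}\label{sec:ex}

Our first example shows that no estimator satisfies \eqref{eq:claim} for independent samples when $d\le3$. It uses the familiar obstruction of a disconnected support \citep{fg}. Let $\mu$ be uniform on $\{0,e_1,\ldots,e_d\}$, where the $e_k$ are the coordinate vectors. Then $H$ is the finite group of permutation matrices. The population loss is a constant multiple of $\int|L(Os)-L(O^*s)|\td\pi(s)$. It is Lipschitz in $O$, so Theorem~\ref{thm:slope} with $\pi_m=\pi$ shows that the Sharp Slope Condition holds.

Let $N_X$ and $N_Y$ count the zero rows of $X$ and $Y$. Every matching pairs at least $|N_X-N_Y|$ zero rows with unit vectors, so
\[
\min_{P,O}\|PXO-Y\|_F^2\ge|N_X-N_Y|.
\]
The counts are independent Binomial$(n,1/(d+1))$ variables. By the central limit theorem, the probability that they differ by at least $\sqrt n$ has a positive limit. On that event the left side of \eqref{eq:claim} is at least $n^{-1/4}$.

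The second example explains the second list in Section~\ref{sec:method}. Even in the paired model, being close to a zero of the population loss does not imply \eqref{eq:claim}. Let $\mu$ be uniform on $\{e_1,e_2\}\subset\R^2$, let $Y=X$, and use the coordinate swap, which lies in $H$, in place of $\wh O$. Suppose the two vectors occur $N_1\ge N_2$ times. An optimal assignment sends $N_2$ copies of the more frequent vector to one coordinate vector and $N_1-N_2$ copies to the other. Hence $\min_O\|\wh PXO-Y\|_F^2\ge\min(N_2,N_1-N_2)$, which is again of order $\sqrt n$.

\section{Discussions}

The constant in Theorem~\ref{thm:slope} comes from compactness and depends on $\mu$. Theorem~\ref{thm:main}, like \eqref{eq:claim}, therefore concerns a fixed distribution. We have not reproved the tail bound in Zhang's Theorem~1, since the main theorem does not need it. Our search for $\wh O$ is polynomial but impractical for large $d$, and we say nothing about the local optimization used in Zhang's experiments.

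For noisy positions in the paired model with $H\ne\{I\}$, we prove only the first bound of Corollary~\ref{cor} for this estimator. The rate $n^{-1/2}$ is available there at the price of one assignment per net point: minimize $\|P\wh XO-\wh Y\|_F$ over $P$ and the net. The minimum is at most $b+\eta$, as one sees by taking $P^*$ and the net point nearest $Q_1^TO^*Q_2$. Inequalities \eqref{eq:noise} and \eqref{eq:gram} below then give a graph matching error of $O_p(n^{-1/2})$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:conc}}

For a multi-index $\alpha$, the moment error $\epsilon_\alpha=\int x^\alpha\td(\mu_X-\mu)$ has mean zero and variance at most $b^{2|\alpha|}/n$. Expanding the exponential gives
\[
\ep\sup_{|z|\le\rho}|L_X(z)-L(z)|
\le\sum_\alpha\frac{\rho^{|\alpha|}}{\alpha!}\,\ep|\epsilon_\alpha|
\le\frac1{\sqrt n}\sum_\alpha\frac{(b\rho)^{|\alpha|}}{\alpha!}
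=\frac{e^{db\rho}}{\sqrt n}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:slope}}

Otherwise there are $m_k\to\infty$ and $O_k,Q_k$ with $t_k:=\delta(O_k,Q_k)>0$ and $D_{m_k}(O_k,Q_k)=o(t_k)$. Multiplying $O_k$ on the left by an element of $H$ changes neither quantity, so we may assume
\[
O_k=(I+t_kA_k)Q_k,\qquad \|A_k\|_F=1.
\]
Pass to a subsequence on which $(O_k,Q_k,A_k)\to(O,Q,A)$. The $t_k$ are bounded, so in the limit $\int|L(Os)-L(Qs)|\td\pi=0$. Thus $\mu O=\mu Q$, and $t_k\to\delta(O,Q)=0$.

It follows that $\{L(O_ks)-L(Q_ks)\}/t_k\to\nabla L(Qs)^TAQs$ uniformly on $S$, and hence that $\int|\nabla L(Qs)^TAQs|\td\pi=0$. So $\nabla L(z)^TAz=0$ for all $z$, which says that $L(e^{tA}z)$ is constant in $t$. Orthogonality of $I+t_kA_k$ gives $A+A^T=0$ in the limit. Therefore $e^{tA}\in H$ for all real $t$, and
\[
t_k\le\|e^{-t_kA}O_k-Q_k\|_F=\|I+t_kA_k-e^{t_kA}\|_F=o(t_k),
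\]
a contradiction.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:w}}

By scaling, assume that $\mu$ lives on the closed unit ball $B$. By embedding in $\R^4$ if necessary, assume $d\ge4$. Let $\lambda$ be the uniform probability measure on $B$, and let $\lesssim$ hide constants that depend only on $d$. We use two textbook facts.
\begin{itemize}
\item \emph{The Benamou--Brenier inequality} \citep[Theorem~8.3.1]{ags}. If a weakly continuous curve $(\sigma_t)_{0\le t\le1}$ of measures of equal finite mass on $B$ solves $\partial_t\sigma_t+\operatorname{div}(u_t\sigma_t)=0$ in distributions on $(0,1)\times\R^d$, then $\W^2(\sigma_0,\sigma_1)\le\int_0^1\!\int|u_t|^2\td\sigma_t\td t$.
\item \emph{The maximal inequality} \citep[Theorem~7.4]{rudin}. The function
\[
M(x)=1+\sup_{r>0}r^{-d}\mu\{y:|x-y|<r\}
\]
satisfies $\lambda\{M>t\}\lesssim1/t$. In particular, $\int\sqrt M\td\lambda\lesssim1$.
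\end{itemize}
Put $h=n^{-1/d}$ and
\[
K(x,y)=\frac{c\,h^2}{(h+|x-y|)^{d+2}},\qquad V(x)=\int K(x,y)\td\mu(y)>0.
\]
The Lebesgue integral of $K(\cdot,y)$ over $\R^d$ is finite and independent of $h$ and $y$, so we can fix $c=c(d)>0$ with $\int K(x,y)\td\lambda(x)\le1$.

\medskip\noindent\emph{Step 1: a flux between the smoothed measures.}
For $y\in B$ and $Z\sim\lambda$, let $z_t=(1-t)y+tZ$. This point is uniform on the ball $B_{y,t}\subset B$ with center $(1-t)y$ and radius $t$. Its velocity is $(z_t-y)/t$, and $|z_t-y|\le2t$. For smooth $\varphi$, integrating $\frac{\mathrm d}{\mathrm dt}\ep\varphi(z_t)$ from $h$ to $1$ gives
\[
\int\varphi\td\lambda-\ep\varphi(z_h)=\int\nabla\varphi\cdot F_y\td\lambda,
\qquad F_y(x)=\int_h^1\frac{x-y}{t^{d+1}}\,\one\{x\in B_{y,t}\}\td t.
\]
Here $|F_y(x)|\le2\int_{\max(h,|x-y|/2)}^\infty t^{-d}\td t\lesssim(h+|x-y|)^{1-d}$. Since $1/n=h^d$ and $d\ge4$, we get $|F_y(x)|^2/n\lesssim h^2K(x,y)$.

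Let $\mu'$ and $\mu_X'$ be the laws of $z_h$ when $y$ is drawn from $\mu$ and from $\mu_X$. They are within $2h$ of $\mu$ and $\mu_X$, respectively, in the distance $\W$. The field $F=\int F_y\td(\mu-\mu_X)(y)$ is a centered average of $n$ independent terms, so
\begin{equation}\label{eq:flux}
\mu_X'-\mu'=-\operatorname{div}(F\lambda),\qquad
\ep|F(x)|^2\le\frac1n\int|F_y(x)|^2\td\mu(y)\lesssim h^2V(x).
\end{equation}

\medskip\noindent\emph{Step 2: a measure near $\mu$ that can carry the flux.}
For every $r>0$,
\[
\int_{|x-y|\ge r}K(x,y)\td\mu(y)
\lesssim h^2\int_r^\infty\frac{\mu\{y:|x-y|<t\}}{t^{d+3}}\td t
\le\frac{h^2M(x)}{r^2}.
\]
So the left side is at most $V(x)/2$ at the radius $r(x)$ defined by $r(x)^2=Ch^2M(x)/V(x)$, for a suitable $C=C(d)$. Set
\[
k(x,y)=\frac{K(x,y)}{\sqrt{M(x)}}\,\one\{|x-y|<r(x)\},\qquad v(x)=\int k(x,y)\td\mu(y),
\]
with $k=0$ on the $\lambda$-null set where $M=\infty$. Then $V/(2\sqrt M)\le v\le V/\sqrt M$.

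Starting from $\mu$, move mass $k(x,y)\td\lambda(x)\td\mu(y)$ from $y$ to $x$ and leave the rest in place. This is possible because $\int k(x,y)\td\lambda(x)\le1$. The result is a nonrandom probability measure $\nu\ge v\lambda$. The bounds on $v$ and \eqref{eq:flux} give
\begin{equation}\label{eq:two}
\W^2(\mu,\nu)\le\int r^2v\td\lambda\lesssim h^2\!\int\!\sqrt M\td\lambda\lesssim h^2,
\qquad
\ep\int\frac{|F|^2}{v}\td\lambda\lesssim h^2\!\int\!\sqrt M\td\lambda\lesssim h^2.
\end{equation}

\medskip\noindent\emph{Step 3: transport.}
The measures $\sigma_t=\nu+(1-t)\mu'+t\mu_X'$ dominate $v\lambda$, so $g_t=\mathrm d\lambda/\mathrm d\sigma_t$ exists and is at most $1/v$. By \eqref{eq:flux}, the Benamou--Brenier inequality applies with $u_t=g_tF$ and yields
\[
\W^2(\nu+\mu',\nu+\mu_X')\le\int\frac{|F|^2}{v}\td\lambda.
\]
Follow the chain $2\mu\to\nu+\mu'\to\nu+\mu_X'\to\mu+\mu_X$. By \eqref{eq:sub}, the first and last links have squared length at most $\W^2(\mu,\nu)+4h^2$. Hence \eqref{eq:two} gives $\ep\W^2(2\mu,\mu+\mu_X)\lesssim h^2$. Finally, by \eqref{eq:sub} again,
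\[
\sqrt2\,\W(\mu,\mu_X)=\W(2\mu,2\mu_X)\le\W(2\mu,\mu+\mu_X)+\W(\mu,\mu_X).
\]
Subtracting the last term shows that $\ep\W^2(\mu,\mu_X)\lesssim h^2=n^{-2/d}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Let $\pi_m$ be the empirical distribution of $s_1,\ldots,s_m$. It converges weakly to $\pi$ almost surely, so Theorem~\ref{thm:slope} applies with an almost surely positive $c$ that does not depend on $n$. Theorem~\ref{thm:conc}, applied to each sample with $\rho=\max_{s\in S}|s|$, gives
\[
\epsilon:=\sup_O|\wh\Delta(O)-D_m(O,O^*)|=O_p(n^{-1/2}).
\]
Let $O'$ be the net point nearest $O^*$. We have $\wh\Delta(\wh O)\le\wh\Delta(O')$, and $L$ is Lipschitz on $\{|z|\le\rho\}$. So, for all large $n$,
\begin{equation}\label{eq:rot}
c\,\delta(\wh O,O^*)\le D_m(\wh O,O^*)\le D_m(O',O^*)+2\epsilon=O_p(n^{-1/2}).
\end{equation}
For $U\in H$ and $x\sim\mu$, the pair $(xUO,xO^*)$ couples $\mu O$ with $\mu O^*$. By \eqref{eq:birk} and the triangle inequality, every $O\in\Od$ therefore satisfies
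\begin{equation}\label{eq:tri}
\min_P\frac{\|PXO-Y\|_F}{\sqrt n}\le\W(\mu_X,\mu)+b\,\delta(O,O^*)+\W(\mu O^*,\mu_Y).
\end{equation}
Take $O=\wh O$ and apply \eqref{eq:rot} and Proposition~\ref{prop:w}.

\medskip\noindent
(b) Condition on $X$ and $Y$. Some matrix in the second list agrees with $O^*$ on the row space of $X$, so $\wh\Delta(\wh O)=0$. By \eqref{eq:birk}, it suffices to show that almost surely no $O$ with $\mu_XO\ne\mu_Y$ has zero loss.

Put $g(O,t)=|L_X(Os)-L_Y(s)|^2$, where $s=\gamma\one+it$. For such an $O$, the function $g(O,\cdot)$ is real analytic and not identically zero. If it vanishes at $t_1,\ldots,t_m\in\R^d$, consider a nonzero derivative of lowest order at each $t_j$. Dropping one differentiation gives multi-indices $\alpha_j$ with
\[
\partial_t^{\alpha_j}g(O,t_j)=0,\qquad\nabla_t\partial_t^{\alpha_j}g(O,t_j)\ne0\qquad(j=1,\ldots,m).
\]
For fixed $\alpha_1,\ldots,\alpha_m$, these conditions define a submanifold of $\Od\times\R^{dm}$ of codimension $m$, because the $m$ nonzero gradients lie in different blocks of the $t$ variables. Its dimension is $d(d-1)/2+dm-m<dm$, so its projection to $\R^{dm}$ is Lebesgue null. There are countably many choices of the $\alpha_j$, and the frequencies have a joint density.\hfill$\square$

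\subsection{Proof of Corollary~\ref{cor}}

By the mean value and Cauchy--Schwarz inequalities, adding $E_1$ or $E_2$ changes the corresponding empirical transform by at most $\rho e^{\rho(b+\eta)}\eta/\sqrt n$ on $\{|z|\le\rho\}$. The loss is therefore $D_m(Q_1O,O^*Q_2)+O_p(n^{-1/2})$, uniformly in $O$. Argue as in \eqref{eq:rot}, using the net point nearest $Q_1^TO^*Q_2$. This gives $\delta(\widetilde O,O^*)=O_p(n^{-1/2})$ for $\widetilde O=Q_1\wh OQ_2^T$.

For all $P$ and $O$,
\begin{equation}\label{eq:noise}
\bigl|\,\|P\wh XO-\wh Y\|_F-\|PXQ_1OQ_2^T-Y\|_F\bigr|\le\eta.
\end{equation}
Hence $\|\wh PX\widetilde O-Y\|_F\le\min_P\|PX\widetilde O-Y\|_F+2\eta$. In general, bound this minimum by \eqref{eq:tri} and Proposition~\ref{prop:w}. In the paired model with $H=\{I\}$, the choice $P=P^*$ bounds it by $b\sqrt n\,\delta(\widetilde O,O^*)=O_p(1)$. Both claims now follow because $G=\wh PX\widetilde O$ satisfies
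\begin{equation}\label{eq:gram}
\|\wh PW^{(1)}\wh P^T-W^{(2)}\|_F=\|(G-Y)G^T+Y(G-Y)^T\|_F\le2b\sqrt n\,\|G-Y\|_F.
\end{equation}
\hfill$\square$

\end{document}
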